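# Annealed APC for Noisy Linear Systems: The Trade-off Between Rounds and Error on Every System

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accelerated projection-based consensus (APC) algorithm is fast because every agent normalizes its own equation. Under noise, this normalization can leave the error arbitrarily far above the optimum, while restoring the correct weights can ruin the conditioning. We determine how speed and accuracy trade off. Let $\Phi(g)$ be the least mean square error (MSE) of a linear estimator whose noise gain is at most $g$. On every system, an annealed version of APC comes within any fixed factor greater than one of $\Phi(g)$ in $O(g\log \mathrm{SNR})$ rounds. On every system, no stable linear method with $T$ rounds has MSE below $\Phi(2T)$. In particular, the Gauss–Markov covariance is reached, up to such a factor, in $O(g_*\log\mathrm{SNR})$ rounds, where $g_*$ is the noise gain of the best linear unbiased estimator. This order is optimal in the worst case even among nonlinear, adaptive and randomized algorithms that use the same kind of round.

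**Index Terms**—Large-scale systems, linear equations, distributed estimation, weighted least squares, lower bounds.

## I. Introduction

Many estimation tasks lead to a large linear system whose equations are held by different agents. The APC algorithm of *Azizan-Ruhi*, *Lahouti*, *Avestimehr* and *Hassibi* [1] solves such a system with the help of a server. Its convergence time is of order $\sqrt{\kappa(X)}$, where $X$ is the average of the agents' row-space projections. This is often much smaller than the time needed by gradient methods [1], [3].

*Zhang*, *Xue*, *Qi* and *Wang* [2] asked whether APC remains effective under noise. They split its error into a decaying transient and a noise floor. That floor can exceed the optimal error by any factor, because a projection treats reliable and unreliable equations alike. The usual remedy is to iterate on the correctly weighted normal equations, but their condition number can be arbitrarily large even when $\kappa(X)=1$.

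Several works address this conflict. Iterative preconditioning [4] speeds up distributed least squares by exchanging matrices instead of vectors. Regularized projections with a fixed parameter control the bias and variance of block Kaczmarz methods [5]. Closest to our algorithm, Garber and Tirer [6] move gradually from projection steps to least-squares steps in image restoration; they analyze bias, variance and conditioning at a fixed intermediate weight. Bobrovnikova and Vavasis [7] study the numerical accuracy of iterative least squares under extreme weights.

However, these works do not say how small an error can be reached in a given number of rounds. We show that the answer is governed by the *noise gain* of an estimator.

- We give an annealed APC algorithm that competes with every linear estimator of gain $g$ in $O(g\log\mathrm{SNR})$ rounds (see Theorem 1).
- We prove a converse on every system (see Theorem 2). Up to a logarithmic factor in rounds, our algorithm therefore matches every stable linear method, including one tuned to the system at hand (see Corollary 2).
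- We show that $\Omega(g_*\log\mathrm{SNR})$ rounds can be necessary for arbitrary algorithms, even when $\kappa(X)=1$ (see Theorem 3).
- We obtain a linearly convergent solver for the exact weighted least-squares solution (see Theorem 4).

When the normalized equations all have the same noise power, the link between iteration count and noise amplification is classical in iterative regularization [8]. With unequal powers, the matrices involved no longer commute. We handle this by treating an artificial noise level like the mesh size of a multigrid method, and by propagating a majorization bound across the levels. The inner iteration is due to Lottes [9], and the induction for Theorem 1(b) and Theorem 4 follows the V-cycle argument [9], [10]. Theorem 3 is a statistical counterpart of the matrix-vector lower bounds for square systems in [11], [12], and has a self-contained proof.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_S^2=x^HSx$, and $\preceq$ is the positive semidefinite order. For Hermitian $B$, $\lambda(B)$ lists the eigenvalues in nonincreasing order, and $B_+$ is the positive part. For nonincreasing vectors, $a\prec_w a'$ means that $\sum_{i\le j}a_i\le\sum_{i\le j}a'_i$ for all $j$. A scalar added to a vector is added to each entry.

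## II. Model

Let
$$y=Ax^*+\tilde w,$$
where $A\in\mathbb C^{M\times s}$ has full column rank and nonzero rows $A_\ell$. The noise entries are uncorrelated, with mean zero and variances $\sigma_\ell^2>0$. They need not be Gaussian. Agent $\ell$ knows $A_\ell$, $y_\ell$ and $\sigma_\ell$.

The signal is independent of the noise and satisfies $\mathbb E\{x^*x^{*H}\}\preceq\rho^2I$. This covers every fixed $x^*$ with $\|x^*\|\le\rho$. We call the signal *white* if equality holds.

Put $\Xi=\mathrm{diag}(\|A_\ell\|^{-2})$ and $X=A^H\Xi A/M$. Let $\theta_{max}$ and $\kappa(X)$ be the largest eigenvalue and the condition number of $X$. The normalized system is
$$Q=\frac{\Xi^{1/2}A}{\sqrt{M\theta_{max}}},\qquad b=\frac{\Xi^{1/2}y}{\sqrt{M\theta_{max}}}.$$
Then $\|Q\|=1$, and $b-Qx^*$ has covariance $\Sigma=\mathrm{diag}(\Sigma_\ell)$ with $\Sigma_\ell=\sigma_\ell^2/(M\theta_{max}\|A_\ell\|^2)$. The $\Sigma_\ell$ can differ widely even when all $\sigma_\ell$ are equal. We set
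$$\mathrm{SNR}=1+\rho^2/\min_\ell\Sigma_\ell .$$

In one *round*, the server broadcasts a vector $v$, each agent evaluates $Q_\ell v$ and chooses a scalar $u_\ell$, and the server receives the sum $Q^Hu$. An APC iteration can be carried out in one round. The server does not collect the rows themselves, and arithmetic and links are exact.

*Definition 1*: The *noise gain* of a linear estimator $\hat x=Hb$ is $\|H\|$. Its *risk matrix* is
$$R(H)=\rho^2(I-HQ)(I-HQ)^H+H\Sigma H^H .$$
The *trade-off curve* of the system is
$$\Phi(g)=\min\{\operatorname{tr}R(H):\ \|H\|\le g\}. \tag{1}$$

We have $\mathbb E\{(\hat x-x^*)(\hat x-x^*)^H\}\preceq R(H)$. Thus the MSE is at most $\operatorname{tr}R(H)$, with equality for a white signal.

The best linear unbiased estimator (BLUE) is $G_*b$. Its covariance, matrix and gain are
$$C_*=(Q^H\Sigma^{-1}Q)^{-1},\qquad G_*=C_*Q^H\Sigma^{-1},\qquad g_*=\|G_*\|.$$
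For circular Gaussian noise, $C_*$ is the Cramér–Rao bound.

*Remark 1*: At the limit of APC, each local estimate is the projection of the server's estimate $\bar x$ onto $\{x:A_\ell x=y_\ell\}$, and $\bar x$ is their average. Hence $A^H\Xi(y-A\bar x)=0$, that is,
$$\bar x=Q^\dagger b=x^*+\tfrac1M X^{-1}A^H\Xi\tilde w .$$
The additional factor $1/(1+\eta)$ in [2, Theorem 3] should be removed. It arises because the noise input to the server's block of the state equation is omitted there.

Every $H$ with $HQ=I$ satisfies $\|H\|\ge\|Q^\dagger\|=\sqrt{\kappa(X)}$. So APC computes an unbiased estimator of least gain, and its convergence time is of the order of that gain. We have $g_*=\sqrt{\kappa(X)}$ if $M=s$ or if all $\Sigma_\ell$ are equal.

Algorithm 1 acts as if every normalized equation carried extra noise of variance $\nu$, and halves $\nu$ at each stage. An agent makes almost a full projection while $\nu\gg\Sigma_\ell$, and fades out once $\nu\ll\Sigma_\ell$. The algorithm needs no lower bound on the spectrum of $X$.

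---

**Algorithm 1: The Annealed APC Algorithm**

**Input:** $g\ge1$, $\varepsilon\in(0,1]$, and the number of stages $K$.

1. Set $m=\lceil g\sqrt{6/\varepsilon}\,\rceil$, $r=\lceil\log_4(4/\varepsilon)\rceil$ and $\bar x=0$.
2. For $k=1,\dots,K$, set $\nu_k=2^{1-k}\rho^2/g^2$ and execute Line 3 exactly $r$ times.
3. Set $z=0$. For $i=1,\dots,m$, do the following.
   - Every agent computes
   $$d_\ell=\frac{\nu_k}{\nu_k+\Sigma_\ell}\,A_\ell^H(A_\ell A_\ell^H)^{-1}(y_\ell-A_\ell\bar x).$$
   - The server computes
   $$d=\frac{1}{\rho^2+\nu_k}\Big(\frac{\rho^2}{M\theta_{max}}\sum_\ell d_\ell-\nu_k\bar x\Big),\qquad z\leftarrow\frac{2i-3}{2i+1}z+\frac{8i-4}{2i+1}d,\qquad \bar x\leftarrow\bar x+z .$$

**Output:** $\bar x$, after $Krm$ rounds.

---

## III. Analysis

This section states the results, and the Appendix contains their proofs. For $\nu\ge0$, define
$$R_\nu(H)=R(H)+\nu HH^H,\qquad Y(\nu)=\rho^2QQ^H+\Sigma+\nu I,$$
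$$C(\nu)=\big(Q^H(\Sigma+\nu I)^{-1}Q+\rho^{-2}I\big)^{-1},\qquad G(\nu)=C(\nu)Q^H(\Sigma+\nu I)^{-1}.$$

*Lemma 1*: For all $H$ and all $\nu'\ge\nu\ge0$,
$$R_\nu(H)=C(\nu)+(H-G(\nu))Y(\nu)(H-G(\nu))^H, \tag{2}$$
$$C(\nu')\preceq C(\nu)+(\nu'-\nu)g_*^2I. \tag{3}$$

By (2), $C(0)$ is the least risk matrix of any linear estimator. Its definition gives
$$(\rho^2/\mathrm{SNR})\,I\preceq C(0)\preceq C_*. \tag{4}$$

Line 3 is described by the polynomial $p$ of degree $m$ with
$$p(\sin^2\phi)=\frac{\sin((2m+1)\phi)}{(2m+1)\sin\phi}.$$
Put $f=p^r$, $\psi=\max(f^2,4^{-r})$ and $\beta=1+\varepsilon$.

*Lemma 2*: On $[0,1]$, the function $\psi$ is nonincreasing, $f^2\le\psi\le1$, and
$$1-f(t)^2+2\beta g^2t f(t)^2\le\beta(1-\psi(t)). \tag{5}$$

Let $H_kb$ be the estimate after stage $k$. Write
$$B_0=\rho^2I,\quad B_k=R_{\nu_k}(H_k),\quad C_k=C(\nu_k),\quad \tau_k=g^2\nu_k=2^{1-k}\rho^2 .$$
With $h_k=\nu_k\rho^2/(\nu_k+\rho^2)$, the matrix $Z_k=h_kC_k^{-1}$ satisfies $0\prec Z_k\preceq I$. Put $F_k=f(Z_k)$ and $\Psi_k=\psi(Z_k)$. Both commute with $C_k$.

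*Lemma 3*: For every $k\ge1$,
$$B_k\preceq(I-F_k^2)C_k+F_kB_{k-1}F_k, \tag{6}$$
$$(I-F_k^2)C_k+\beta\tau_kF_k^2\preceq\beta(I-\Psi_k)C_k. \tag{7}$$

We can now bound the error by a floor plus a transient.

***Theorem 1***: The output $H_Kb$ of Algorithm 1 has the following properties on every system.

*(a)* For every $G\in\mathbb C^{s\times M}$ with $\|G\|\le g$,
$$\lambda(R(H_K))\prec_w(1+\varepsilon)\big(\lambda(R(G))+2^{1-K}\rho^2\big).$$
In particular,
$$\mathrm{MSE}\le\operatorname{tr}R(H_K)\le(1+\varepsilon)\big(\Phi(g)+2^{1-K}s\rho^2\big). \tag{8}$$

*(b)* If $g\ge g_*$, then
$$R(H_K)\preceq(1+\varepsilon)\big(C(0)+2^{1-K}\rho^2I\big). \tag{9}$$

The transient halves every $rm$ rounds. For $\varepsilon=1$, this is every $\lceil\sqrt6\,g\rceil$ rounds, whatever the noise powers are. Combining Theorem 1 with (4) gives the next statement.

*Corollary 1*: Take $K=1+\lceil\log_2(\mathrm{SNR}/\varepsilon)\rceil$. Algorithm 1 then uses $O_\varepsilon(g\log(2\,\mathrm{SNR}))$ rounds, and $\operatorname{tr}R(H_K)\le(1+\varepsilon)^2\Phi(g)$. If $g\ge g_*$, then also $R(H_K)\preceq(1+\varepsilon)^2C_*$.

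We next show that $\Phi$ also limits what other methods can achieve.

*Definition 2*: A *linear method* with $T$ rounds is specified by scalars $\alpha_{tj}$ and $M\times M$ matrices $D_{tj}$. It computes
$$v_t=\sum_{j<t}\alpha_{tj}Q^Hu_j,\qquad u_t=D_{t0}b+\sum_{1\le j\le t}D_{tj}Qv_j$$
for $t=1,\dots,T$, and outputs $v_{T+1}=H[Q]b$. The method is *stable* if, with the same coefficients, $\|I-H[Q']Q'\|\le1$ for every matrix $Q'$ with $M$ rows and $\|Q'\|\le1$. Let $\mathrm{OPT}(T)$ be the infimum of $\operatorname{tr}R(H[Q])$ over stable linear methods with $T$ rounds.

Stability means that, without noise, the output is never worse than the initial guess $0$. The coefficients may depend arbitrarily on $Q$, $\Sigma$ and $\rho$, so the class allows local weights, memory and momentum tuned to the system. Some condition of this kind is needed, since otherwise a multiple of $Y(0)^{-1}$ could serve as $D_{10}$.

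***Theorem 2***: A stable linear method with $T$ rounds satisfies $\|H[Q]\|\le2T$. Its MSE for a white signal is therefore at least $\Phi(2T)$. Algorithm 1 is a stable linear method.

Corollary 1 and Theorem 2 together give the trade-off.

*Corollary 2*: For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that, on every system,
$$\Phi(2T)\ \le\ \mathrm{OPT}(T)\ \le\ (1+\varepsilon)^2\,\Phi\!\left(\frac{c_\varepsilon T}{\log(2\,\mathrm{SNR})}\right) \tag{10}$$
whenever the last argument is at least $1$. Moreover, Algorithm 1 with $g=2T$ has MSE at most $(1+\varepsilon)^2\,\mathrm{OPT}(T)$ after $O_\varepsilon(T\log(2\,\mathrm{SNR}))$ rounds.

We now drop linearity and stability, and ask for a worst-case bound. A *general algorithm* is given all of $b$, $\Sigma$ and $\rho$. In each round it obtains one product $Qv$ and then one product $Q^Hu$. Its queries and output are arbitrary measurable, possibly randomized, functions of what it has seen.

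***Theorem 3***: Let $g\ge4$, let $T\ge1$ be an integer, and let $0<\sigma\le4\rho$. There are $s=O(T^4)$ and a distribution of pairs $(A,x^*)$, with $M=2s$ unit rows and $\|x^*\|\le\rho$, for which the following holds. Let the noise be circular Gaussian, with variance $\sigma^2$ on the first $s$ equations and $16\rho^2$ on the others. Then every system in the support satisfies
$$\kappa(X)=1,\qquad g_*\le g,\qquad C_*\preceq\tfrac12\sigma^2g^2I,$$
while every general algorithm with $T$ rounds has
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{\rho^2}{4g}\,2^{-16T/g}. \tag{11}$$

To compare this with Corollary 1, fix any $\Lambda\ge1$ and take $\sigma^2=\rho^22^{-16T/g}/(2\Lambda sg^3)$. The right side of (11) is then at least $\Lambda\operatorname{tr}C_*$. For $T\ge g\log g$, we have $\log\mathrm{SNR}=O_\Lambda(T/g)$. Thus, at high SNR, $\Omega(g\log\mathrm{SNR})$ rounds are needed to come within any fixed factor of the Cramér–Rao bound on all systems with $g_*\le g$. In particular, no function of $\kappa(X)$ can replace $g_*$.

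The same levels also yield the BLUE itself to high accuracy.

***Theorem 4***: Let $g\ge g_*$ and $\Delta=\max_\ell\Sigma_\ell/\min_\ell\Sigma_\ell$. For every $b$ and every $\xi\in(0,\frac12]$, the server can find $x$ with
$$\|x-G_*b\|_{C_*^{-1}}\le\xi\,\|G_*b\|_{C_*^{-1}}$$
in $O(g\log(2\Delta)\log(1/\xi))$ rounds.

*Remark 2*: The proofs of Theorems 1, 2 and 4 do not use that $\Sigma$ is diagonal. They therefore cover agents holding blocks of equations as in [1], with correlated noise inside each block. The blocks are normalized by $(A_\ell A_\ell^H)^{-1/2}$, agent $\ell$ applies $\nu_k(\nu_kI+\Sigma_\ell)^{-1}$ to its normalized residual, and SNR and $\Delta$ are defined through the eigenvalues of $\Sigma$.

## IV. Numerical Examples

The numbers in this section are evaluations of the formulas above, not simulations.

First, let $A$ consist of two copies of an $s\times s$ unitary matrix $U$. Then $\kappa(X)=1$ and $G_*=\sqrt2\,U^H[\,\Omega\ \ I-\Omega\,]$ for a diagonal $0\preceq\Omega\preceq I$, so $g_*\le\sqrt2$. Let the noise variances of the first copy range from $\delta^2$ to $\delta$, and let those of the second copy equal $1$. Corollary 1 with $\rho=\varepsilon=1$ and $g=\sqrt2$ gives the following values.

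| $\delta$ | APC floor per unknown | Algorithm 1, MSE per unknown | Algorithm 1, rounds | $\sqrt{\kappa(C_*)}$ |
|---|---|---|---|---|
| $10^{-2}$ | $\ge0.25$ | $\le4\cdot10^{-2}$ | 64 | $\approx10$ |
| $10^{-4}$ | $\ge0.25$ | $\le4\cdot10^{-4}$ | 116 | $\approx10^2$ |
| $10^{-6}$ | $\ge0.25$ | $\le4\cdot10^{-6}$ | 168 | $\approx10^3$ |

The last column is the order of the number of rounds that heavy-ball iteration on the weighted normal equations needs for each constant-factor reduction of the error.

For any fixed $Q$, the gain $g_*$ is bounded over all diagonal $\Sigma$, by a theorem of Stewart and Todd [13]. That uniform bound can be very large. The following one depends on only two of the noise powers.

*Lemma 4*: Order the equations so that $\Sigma_1\le\dots\le\Sigma_M$, and let $1\le i<s\le j\le M$. Suppose that the matrices formed by the first $i$ rows and by the first $j$ rows of $Q$ have full rank and smallest singular value at least $\mu$. Then
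$$g_*\le3\mu^{-2}\sqrt{\Sigma_j/\Sigma_{i+1}} .$$

As a second example, take Rayleigh fading with arbitrary path losses, with $M=4s$ and $s$ even. The row directions are independent, uniform on the sphere, and independent of $\Sigma$. Apply the limits of the extreme singular values of Gaussian matrices [14]. With probability tending to one as $s\to\infty$, Lemma 4 holds with $i=s/2$, $j=2s$ and $\mu=0.09<(1-1/\sqrt2)/3$.

Hence $g_*=O(1)$ whenever $\Sigma_{2s}/\Sigma_{s/2+1}=O(1)$, and Algorithm 1 comes within a constant factor of $C_*$ in $O(\log(2\,\mathrm{SNR}))$ rounds. In contrast, the APC floor diverges as $\Sigma_M\to\infty$, and $\sqrt{\kappa(C_*)}$ grows like $\Sigma_1^{-1/2}$ as $\Sigma_1\to0$.

## V. Conclusion

The quantity $\sqrt{\kappa(X)}$ that governs APC is the noise gain of one particular estimator. We have shown that the accuracy of any linear estimator can be matched in a number of rounds proportional to its gain, up to a logarithm. The converse holds on every system for stable linear methods, and in the worst case for general algorithms. The sharp constant in the convergence rate and the case of unknown noise powers remain open.

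## Appendix: Proofs of Main Results

*Proof of Lemma 1*: Expanding gives
$$R_\nu(H)=\rho^2I-\rho^2HQ-\rho^2Q^HH^H+HY(\nu)H^H.$$
By the matrix inversion lemma, $G(\nu)=\rho^2Q^HY(\nu)^{-1}$ and $C(\nu)=\rho^2I-\rho^4Q^HY(\nu)^{-1}Q$. Completing the square gives (2).

Next,
$$G(\nu)=G(0)\,Y(0)(Y(0)+\nu I)^{-1},\qquad G(0)=(I+\rho^{-2}C_*)^{-1}G_*,$$
so $\|G(\nu)\|\le g_*$. By (2),
$$C(\nu')\preceq R_{\nu'}(G(\nu))=C(\nu)+(\nu'-\nu)G(\nu)G(\nu)^H,$$
which proves (3). ∎

*Proof of Lemma 2*: Let $n=2m+1$, $c=(n^2-1)/3$ and $t=\sin^2\phi$ with $0\le\phi\le\pi/2$. We first verify the inequality of Lottes [9],
$$p(t)^2(1+ct)\le1. \tag{12}$$
It is trivial if $\sin n\phi=0$. Otherwise it says that $n^2\csc^2n\phi-\csc^2\phi\ge c$.

The left side equals $\sum_{j=1}^{n-1}\csc^2(\phi+j\pi/n)$. This sum is even and convex on $|\phi|<\pi/n$ and equals $c$ at $0$, which settles $\phi<\pi/n$. For $\phi\ge\pi/n$, we have $\sin\phi\ge2/n$, so the left side is at least $3n^2/4\ge c$. This proves (12), and hence $f^2\le\psi\le1$.

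On $[0,\pi/n]$, the function $p=\frac1n\sum_{j=-m}^m\cos2j\phi$ decreases from $1$ to $0$. For larger $\phi$, we have $|p|\le1/2$ and so $\psi=4^{-r}$. Thus $\psi$ is nonincreasing.

By (12), $ctf^2\le1-f^2$, and $c\ge\frac43m^2\ge8g^2/\varepsilon$. The left side of (5) is therefore at most $(1+\beta\varepsilon/4)(1-f^2)$. Also,
$$1-\psi\ge(1-4^{-r})(1-f^2)\ge(1-\varepsilon/4)(1-f^2).$$
Finally, $1+\beta\varepsilon/4\le\beta(1-\varepsilon/4)$, because $(1+\varepsilon)(1-\varepsilon/2)\ge1$. ∎

*Proof of Lemma 3*: Put $G_k=G(\nu_k)$. In stage $k$,
$$d=h_k\big[Q^H(\Sigma+\nu_kI)^{-1}(b-Q\bar x)-\rho^{-2}\bar x\big]=Z_k(G_kb-\bar x).$$
Hence $i$ steps of Line 3 multiply $\bar x-G_kb$ by $p_i(Z_k)$, where $p_{-1}=p_0=1$ and
$$(2i+1)p_i(t)=2(1-2t)(2i-1)p_{i-1}(t)-(2i-3)p_{i-2}(t).$$
So $(2i+1)p_i(\sin^2\phi)$ has the same recurrence and initial values as $\sin((2i+1)\phi)/\sin\phi$. This gives $p_m=p$, and therefore
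$$H_k-G_k=F_k(H_{k-1}-G_k),\qquad H_0=0 .$$
Applying (2) to $H_k$ and to $H_{k-1}$ yields
$$B_k=C_k+F_k\big(R_{\nu_k}(H_{k-1})-C_k\big)F_k.$$
Since $R_{\nu_k}(H_{k-1})\preceq B_{k-1}$, (6) follows.

For (7), evaluate (5) at $Z_k$ and multiply by the commuting positive definite matrix $C_k$. Then use $Z_kC_k=h_kI$ and $\tau_k\le2g^2h_k$. The latter holds because $\nu_k\le\rho^2$. ∎

*Proof of Theorem 1*: Since $R(H_K)\preceq B_K$, it suffices to bound $B_K$.

*(a)* Fix $G$ with $\|G\|\le g$. We show that
$$\lambda(B_{k-1})\prec_w\beta\big(\lambda(R(G))+2\tau_k\big)\ \Longrightarrow\ \lambda(B_k)\prec_w\beta\big(\lambda(R(G))+\tau_k\big). \tag{13}$$
The hypothesis holds for $k=1$ because $B_0=\tau_1I$. Since $\tau_k=2\tau_{k+1}$, (13) proves (a) by induction.

Fix $k$, and drop the index from $C_k$, $F_k$ and $\Psi_k$. Let
$$a=\beta\big(\lambda(R(G))+\tau_k\big),\qquad W=B_{k-1}-\beta\tau_kI.$$
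The hypothesis says that $\lambda(W)\prec_wa$. By (2), $C\preceq R_{\nu_k}(G)\preceq R(G)+\tau_kI$, so
$$\beta\lambda_i(C)\le a_i\quad\text{for all } i. \tag{14}$$

Lemma 3 gives $B_k\preceq\beta(I-\Psi)C+FWF$. Let $u\ge0$. Since $I-\Psi+F^2\preceq I$,
$$\begin{aligned}B_k-uI&\preceq(I-\Psi)(\beta C-uI)+F(W-uI)F\\&\preceq(I-\Psi)(\beta C-uI)_++F(W-uI)_+F.\end{aligned}$$
The last matrix is positive semidefinite. Using $F^2\preceq\Psi$, we obtain
$$\operatorname{tr}(B_k-uI)_+\le\operatorname{tr}\big[(I-\Psi)(\beta C-uI)_+\big]+\operatorname{tr}\big[\Psi(W-uI)_+\big]. \tag{15}$$

The eigenvalue of $\Psi$ on the $i$-th eigenvector of $C$ is $\psi_i=\psi(h_k/\lambda_i(C))$. By Lemma 2, $1\ge\psi_1\ge\dots\ge\psi_s\ge0$. By (14), the first term on the right of (15) is at most $\sum_i(1-\psi_i)(a_i-u)_+$.

By von Neumann's trace inequality, the second term is at most $\sum_i\psi_i(\lambda_i(W)-u)_+$. Nondecreasing convex functions preserve $\prec_w$ [15], so $(\lambda(W)-u)_+\prec_w(a-u)_+$. As the $\psi_i$ are nonnegative and nonincreasing, summation by parts bounds the second term by $\sum_i\psi_i(a_i-u)_+$. Adding the two bounds,
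$$\operatorname{tr}(B_k-uI)_+\le\sum_i(a_i-u)_+ .$$
Taking $u=a_j$ gives
$$\sum_{i\le j}\lambda_i(B_k)\le ja_j+\operatorname{tr}(B_k-a_jI)_+\le\sum_{i\le j}a_i ,$$
which proves (13). For (8), take $j=s$ and let $G$ attain the minimum in (1).

*(b)* Suppose that $B_{k-1}\preceq\beta(C_k+\tau_kI)$, which is true for $k=1$. By Lemma 3,
$$B_k\preceq(I-F_k^2)C_k+\beta\tau_kF_k^2+\beta F_k^2C_k\preceq\beta(I-\Psi_k+F_k^2)C_k\preceq\beta C_k. \tag{16}$$
By (3), $C_k\preceq C_{k+1}+\tau_{k+1}I$, so the induction continues. Finally, (3) gives $C_K\preceq C(0)+\tau_KI$, which proves (9). ∎

*Proof of Theorem 2*: Run the method with a matrix $Q'$. By induction, $u_t=\Pi_t(Q'Q'^H)b$, where the entries of $\Pi_t$ are polynomials of degree at most $t-1$ in the entries of its argument. Hence
$$H[Q']=Q'^H\Pi(Q'Q'^H)$$
with $\Pi$ of degree at most $T-1$. The map $\Pi$ does not depend on the number of columns of $Q'$.

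Fix a unit vector $e\in\mathbb C^M$ and append one column:
$$Q_\phi=[\,Q\cos\phi\ \ \ e\sin\phi\,].$$
Then $Q_\phi Q_\phi^H=QQ^H\cos^2\phi+ee^H\sin^2\phi\preceq I$. The first $s$ entries of the last column of $H[Q_\phi]Q_\phi-I$ form the vector
$$\chi(\phi)=\sin\phi\cos\phi\;Q^H\Pi(Q_\phi Q_\phi^H)\,e .$$
This is a trigonometric polynomial of degree at most $2T$. Stability gives $\|\chi(\phi)\|\le1$ for all real $\phi$, and $\chi'(0)=H[Q]e$.

Bernstein's inequality states that a trigonometric polynomial of degree $n$ that is bounded by $1$ has derivative bounded by $n$. Applying it to $x^H\chi$ for unit vectors $x$ gives $\|H[Q]e\|\le2T$. Thus $\|H[Q]\|\le2T$.

Algorithm 1 is a linear method with $u_t=\nu_k(\Sigma+\nu_kI)^{-1}(b-Qv_t)$. The proofs of (2) and (6) apply to every $Q'$ with $\|Q'\|\le1$, whatever its rank. Since $C_k\preceq\rho^2I$ and $F_k^2\preceq I$, (6) gives $B_k\preceq\rho^2I$ by induction. Hence $\|I-H_KQ'\|\le1$. ∎

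*Proof of Theorem 3*: Put
$$q=1-2/g,\quad J=2T,\quad n=J+2,\quad N=J+64J(J+1)^2,\quad s=nN.$$
Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb C^N$. Let $U_1,\dots,U_{n-1}$ be independent Haar-distributed unitary matrices. The two halves of $A$ are
$$A^{(1)}x=\Big(x_1,\ \Big(\tfrac{x_{i+1}-qU_ix_i}{\sqrt{1+q^2}}\Big)_{i<n}\Big),\qquad A^{(2)}x=\Big(\Big(\tfrac{U_ix_i+qx_{i+1}}{\sqrt{1+q^2}}\Big)_{i<n},\ x_n\Big).$$
Fix a unit vector $e_1\in\mathbb C^N$, let $e_{i+1}=U_ie_i$, and set
$$x_i^*=\rho\sqrt{1-q^2}\,q^{i-1}e_i.$$
Then $\|x^*\|\le\rho$.

*Step 1: the parameters.* All rows have unit norm and $\|Ax\|^2=2\|x\|^2$. So $\kappa(X)=1$ and $Q=A/\sqrt2$.

The matrix $A^{(1)}$ is a diagonal matrix with entries at least $1/\sqrt2$, multiplied by $I-qS$ for a contraction $S$. Every eigenvalue $t$ of $A^{(1)H}A^{(1)}$ therefore lies in $[2/g^2,2]$.

Let $w_1=\sigma^{-2}$ and $w_2=(4\rho)^{-2}\le w_1$. Since $A^{(2)H}A^{(2)}=2I-A^{(1)H}A^{(1)}$, the eigenvalues of $C_*$ and of $G_*G_*^H$ are, respectively,
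$$\frac1{w_1t+w_2(2-t)}\le\frac{\sigma^2g^2}2,\qquad \frac{2\,(w_1^2t+w_2^2(2-t))}{(w_1t+w_2(2-t))^2}\le\frac2t\le g^2 .$$

*Step 2: the data reveal little.* The vector $A^{(1)}x^*=(x_1^*,0,\dots,0)$ is deterministic. Consider an ideal experiment in which the last $s$ observations are replaced by pure noise. There the data are independent of the $U_i$.

The Kullback–Leibler divergence between the joint laws of $(A,x^*,y)$ in the two experiments is $\mathbb E\|A^{(2)}x^*\|^2/(16\rho^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

*Step 3: each product advances one link.* Work in the ideal experiment. A product with $Q$ or $Q^H$ can be computed from one simultaneous query to each $U_i$ or $U_i^H$. Call such a batch of queries a step. There are $J$ steps.

Let $\mathcal F_j$ be generated by the data, the algorithm's randomness, the answers in the first $j$ steps, and the entire matrices $U_1,\dots,U_j$. Let $E_{i,j}$ be the span of the inputs to $U_i$ and the outputs of $U_i^H$ in those steps. Its dimension is at most $j$.

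Given $\mathcal F_j$, the matrices $U_i$ with $i>j$ are independent, and each is uniform among the unitary matrices with the observed values on $E_{i,j}$. This follows by induction from Haar invariance, because each query is determined by the past and concerns a single $U_i$.

The vector $e_{j+1}$ is $\mathcal F_j$-measurable. For $0\le j\le J$, let $\delta_j$ be the norm of its projection onto $E_{j+1,j}$, so that $\delta_0=0$. Define $\delta_{J+1}$ in the same way, taking $E_{J+2,J+1}$ to be the span of the last block $\hat x_n$ of the output.

Fix $0\le j\le J$ and condition on $\mathcal F_j$. The vector $e_{j+2}=U_{j+1}e_{j+1}$ is the sum of a known vector of norm $\delta_j$ and a vector $\zeta_j$. The latter is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $N-J$.

The space $E_{j+2,j+1}$ has dimension at most $J$ and is conditionally independent of $\zeta_j$. Indeed, it is determined by $\mathcal F_j$ and $U_{j+2}$ if $j<J$, and by $\mathcal F_J$ if $j=J$. The projection of $\zeta_j$ onto this space thus has mean square at most $J/(N-J)$. Consequently,
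$$\mathbb E\delta_{j+1}\le\mathbb E\delta_j+\sqrt{J/(N-J)},\qquad\text{so}\qquad \mathbb E\delta_{J+1}\le1/8 .$$

*Step 4: the error.* By Markov's inequality, $\delta_{J+1}\le1/2$ with probability at least $3/4$. On that event, $\|\hat x_n-x_n^*\|^2\ge\frac34\|x_n^*\|^2$. By Step 2, this error bound holds in the true experiment with probability at least $1/2$. Hence
$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac38\rho^2(1-q^2)\,q^{4T+2}.$$
For $g\ge4$, we have $1-q^2\ge3/g$, $q^2\ge1/4$ and $q\ge2^{-4/g}$. This proves (11). ∎

*Proof of Theorem 4*: Take $\varepsilon=1$, so that $\beta=2$, $r=1$ and $m=O(g)$. In this proof, redefine
$$\nu_k=2^{1-k}\max_\ell\Sigma_\ell,\quad \tau_k=g^2\nu_k,\quad C_k=\big(Q^H(\Sigma+\nu_kI)^{-1}Q\big)^{-1},\quad Z_k=\nu_kC_k^{-1},$$
with $F_k=f(Z_k)$, $\Psi_k=\psi(Z_k)$ and $K=1+\lceil\log_2\Delta\rceil$. Inequality (7) follows from (5) as before. Letting $\rho\to\infty$ in (3) gives $C_k\preceq C_{k+1}+\tau_{k+1}I$.

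Define
$$P_0=2\tau_1I,\qquad P_k=(I-F_k^2)C_k+F_kP_{k-1}F_k .$$
The induction (16) gives $P_k\preceq2C_k$. In the other direction, $C_1\preceq2\nu_1\kappa(X)I\preceq P_0$ by Remark 1, and $P_{k-1}\succeq C_k$ implies $P_k\succeq C_k\succeq C_{k+1}$. Since $\nu_KI\preceq\Sigma$, we have $C_*\preceq C_K\preceq2C_*$. Therefore
$$C_*\preceq P_K\preceq4C_* .$$

A product with $C_k^{-1}$ takes one round. The matrices $F_k$ and $(I-F_k^2)C_k$ are polynomials in $C_k^{-1}$ of degrees $m$ and $2m-1$. So a product with $P_K$ takes fewer than $4mK$ rounds. The iteration
$$x\leftarrow x+\tfrac25P_KQ^H\Sigma^{-1}(b-Qx)$$
multiplies $\|x-G_*b\|_{C_*^{-1}}$ by at most $3/5$. Starting from $x=0$, $O(\log(1/\xi))$ iterations suffice. ∎

*Proof of Lemma 4*: Let $\|b\|=1$, and let $x_0$ be the least-norm solution of the first $i$ equations of $Qx=b$. Then $\|x_0\|\le1/\mu$. The residual $e=b-Qx_0$ vanishes on those equations and has norm at most $1+1/\mu$. Also, $G_*b=x_0+G_*e$.

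Since $\Sigma^{-1/2}QG_*\Sigma^{1/2}$ is an orthogonal projection,
$$\frac{\mu\|G_*e\|}{\sqrt{\Sigma_j}}\le\|\Sigma^{-1/2}QG_*e\|\le\|\Sigma^{-1/2}e\|\le\frac{1+1/\mu}{\sqrt{\Sigma_{i+1}}}.$$
The claim follows because $\mu\le1$ and $\Sigma_j\ge\Sigma_{i+1}$. ∎
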